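# Second-Order Accurate Wild Bootstrap Confidence Bands for the Cox Model, Simultaneous in Time and Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dobler, Pauly and Scheike proved that the wild bootstrap consistently estimates the joint law of the Cox and Breslow estimators. We refine this result to second order. Under a smoothness condition, resampling the score equations with exponential multipliers yields confidence bands whose coverage error is $n^{-1}$ up to logarithms, provided that the critical value takes both sides of each jump into account. The bands hold simultaneously over time and over any compact set of covariate values. Right-censoring, left-truncation, time-dependent covariates and recurrent events are allowed. With the usual critical value, the bands undercover by an amount of exact order $n^{-1/2}$.

## 1 Introduction

Confidence bands in event history analysis are commonly calibrated by the wild bootstrap, following Lin, Wei and Ying (1993) and Lin, Fleming and Wei (1994). The central application is Cox's model, in which the counting process of individual $i$ has intensity
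$$\lambda_i(t)=Y_i(t)\lambda_0(t)\exp\{X_i(t)'\beta_0\}.\tag{1}$$
Dobler, Pauly and Scheike (2018) proposed to attach the multipliers to the score equations. Their main theorem shows that the bootstrap and the sampling distribution of the estimators of $(\beta_0,\Lambda_0)$ have the same limit, so that the coverage error of the resulting bands is $o(1)$.

Later work has widened the scope of this first-order theory, to general counting process statistics (Dietrich, Dobler and de Gunst, 2023) and to debiased Cox regression (Schemet and Friedrich-Welz, 2026). Higher-order results exist for the regression parameter (Gu, 1992) and for the Nelson–Aalen estimator at a single time (Strawderman and Wells, 1997). Lin, Rempala, Kenah and Lin (2026) introduced a *box calibration* of Nelson–Aalen bands and proved its first-order validity. They note that a higher-order theory for bands is missing.

Our main result is such a theory for Model (1). We obtain coverage error $O(n^{-1}\log^Cn)$ for bands around the whole surface $(t,x)\mapsto e^{x'\beta_0}\Lambda_0(t)$. These bands are joint confidence regions for $(\beta_0,\Lambda_0)$. To our knowledge, not even an error $o(n^{-1/2})$ has been established for a band in the Cox model.

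**How to calibrate?** For symmetric intervals, terms of order $n^{-1/2}$ cancel by parity (Hall, 1988). For bands this is not enough, since the jumps of the estimator cause a further error of that order. We reproduce this error in the bootstrap by combining exponential multipliers with the box calibration. Related exact spacing laws underlie the fiducial curves of Cui and Hannig (2019); see also the Bayesian bootstrap of Kim and Lee (2003). Thus the ingredients of the procedure are known, and the new part is its accuracy.

To remove the other terms of order $n^{-1/2}$, we couple the sample with a copy in which linear statistics change sign and quadratic statistics do not. The coupling builds on the martingale embeddings of Dubins (1968) and Eldan, Mikulincer and Zhai (2020).

Section 2 gives the estimators and conditions. Section 3 describes the resampling and states the theorems, and Section 4 discusses their limits. The proofs are in the Appendix.

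## 2 Estimation and exact pivots in the Cox model

We observe i.i.d. processes $(N_i,Y_i,X_i)$, $i\le n$, on $[0,\tau]$, with $X_i(t)\in\mathbb R^p$. Model (1) holds for the filtration $(\mathcal F_t)$ generated by their right-continuous versions. Put $M_i=N_i-\int\lambda_i$ and $N=\sum_iN_i$. Let $T_1<T_2<\dots$ be the event times, let $T_0=0$, and let $X_{(j)}$ be the current covariate of the individual with an event at $T_j$. Define
$$S_k(t,\beta)=\sum_iY_i(t)X_i(t)^{\otimes k}e^{X_i(t)'\beta},\qquad \bar X=S_1/S_0,\qquad U(\beta)=\sum_j\{X_{(j)}-\bar X(T_j,\beta)\}.$$
The estimator $\hat\beta$ solves $U(\beta)=0$, and $\hat\Lambda_0(t)=\sum_{T_j\le t}1/S_0(T_j,\hat\beta)$ estimates $\Lambda_0=\int\lambda_0$.

Our target is $\Lambda(t|x)=e^{x'\beta_0}\Lambda_0(t)$, with estimator $\hat\Lambda(t|x)=e^{x'\hat\beta}\hat\Lambda_0(t)$. Its asymptotic variance $\sigma^2(t,x)$ has the usual estimator
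$$\hat\sigma^2(t,x)=ne^{2x'\hat\beta}\Big\{\sum_{T_j\le t}S_0(T_j,\hat\beta)^{-2}+\hat g'\{-DU(\hat\beta)\}^{-1}\hat g\Big\},\qquad \hat g=\int_0^t\{\bar X(u,\hat\beta)-x\}\,d\hat\Lambda_0(u).$$
Write $s_k(t)=\mathbb ES_k(t,\beta_0)/n$, $e=s_1/s_0$, $\nu(t)=\mathbb EN_1(t)$ and $\Sigma=\int_0^\tau(s_2/s_0-e^{\otimes2})\,d\nu$. A function is *smooth* if its derivatives of each order are bounded.

**Condition 1.**

(a) The observation $O_i$ of individual $i$ consists of a label $\omega$ in a standard Borel space and time points $0<u_1<\dots<u_k<\tau$. The label determines $k$, the time points at which $N_i$ jumps, and the values of $(Y_i,X_i)$, which are constant on $[0,u_1],(u_1,u_2],\dots,(u_k,\tau]$. Both $k$ and $X_i$ are bounded.

(b) Given $\omega$, the time points have a density on this simplex whose logarithm is smooth, uniformly in $\omega$. Also $\log\lambda_0$ is smooth.

(c) $\inf s_0>0$, and $\int_t^\tau(s_2/s_0-e^{\otimes2})\,d\nu$ is positive definite for all $t<\tau$.

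The time points represent entry, covariate updates, events and censoring. For example, (a) and (b) hold for bounded fixed covariates with any distribution, discrete or not, if $\log\lambda_0$ and the conditional log-hazards of censoring are uniformly smooth. They imply that the $s_k$ are smooth.

We use two classical facts (Brémaud, 1981, Chapter II, T15 and T16). To make all $T_j$ exist, continue $N$ after $\tau$ as an independent Poisson process of rate $n$, and read $S_0\,d\Lambda_0$ as $n\,dt$ there. The estimators do not use these extra events.

**Lemma 1.** *The variable $E_j=\int_{T_{j-1}}^{T_j}S_0(u,\beta_0)\,d\Lambda_0(u)$ is standard exponential and independent of $\mathcal F_{T_{j-1}}$. Given $\mathcal F_{T_j-}$ and $T_j\le\tau$, the event belongs to individual $i$ with probability $Y_i(T_j)e^{X_i(T_j)'\beta_0}/S_0(T_j,\beta_0)$.*

## 3 Wild bootstrap calibration and main theorems

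### 3.1 Exponential multipliers in the score equations

Give each event an independent standard exponential weight $E_j^*=1+G_j$. Following Dobler et al. (2018), define $\hat\beta^*$ and $\hat\Lambda_0^*$ by
$$\sum_jE_j^*\{X_{(j)}-\bar X(T_j,\hat\beta^*)\}=0,\qquad \hat\Lambda_0^*(t)=\sum_{T_j\le t}\frac{E_j^*}{S_0(T_j,\hat\beta^*)},$$
and put $\hat\Lambda^*(t|x)=e^{x'\hat\beta^*}\hat\Lambda_0^*(t)$. Lemma 1 suggests letting $\hat\Lambda^*(T_j|x)$ play the role of the true value $\Lambda(T_j|x)$. We write $\mathrm P^*$ and $\mathbb E^*$ for conditioning on the data.

### 3.2 Two critical values

Fix $\alpha\in(0,1)$, a nonempty compact set $\mathcal X\subset\mathbb R^p$, and $0<q_1<q_2<\nu(\tau)$. Put $j_k=\lceil nq_k\rceil$ and $t_k=\nu^{-1}(q_k)$. Let $\phi$ be the identity or the logarithm. Let $\psi$ be positive and infinitely differentiable on $(0,\infty)$; the choices $\sqrt y$ and $1+y$ give equal precision and Hall–Wellner bands. The band $\mathcal B(c)$ has limits
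$$\phi^{-1}\Big[\phi\{\hat\Lambda(t|x)\}\pm n^{-1/2}c\,\psi\{\hat\sigma^2(t,x)\}\,\dot\phi\{\hat\Lambda(t|x)\}\Big],\qquad T_{j_1}\le t<T_{j_2},\quad x\in\mathcal X.$$
With maxima over $j_1\le j<j_2$ and $x\in\mathcal X$, define
$$R_0^*=\sqrt n\max\frac{|\hat\Lambda^*(T_j|x)-\hat\Lambda(T_j|x)|}{\psi\{\hat\sigma^2(T_j,x)\}},$$
$$R^*=\sqrt n\max\frac{\{\hat\Lambda^*(T_{j+1}|x)-\hat\Lambda(T_j|x)\}\vee\{\hat\Lambda(T_j|x)-\hat\Lambda^*(T_j|x)\}}{\psi\{\hat\sigma^2(T_j,x)\}}.$$
The first is the usual supremum statistic, and the second is its box-calibrated version. Let $\hat c_0$ and $\hat c$ be their conditional $(1-\alpha)$-quantiles. An undefined bootstrap statistic is set to zero, and an undefined band is the whole space.

### 3.3 Accuracy of the bootstrap and of the bands

An event is *negligible* if its probability is $O(n^{-q})$ for every $q$. We write $\xi_n=\tilde O(r_n)$ if, for some $C$, we have $|\xi_n|\le r_n\log^Cn$ outside a negligible event. For deterministic $\xi_n$ this means $\xi_n=O(r_n\log^Cn)$.

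**Theorem 1.** *Assume Condition 1.*

*(a) The Prohorov distance on $\mathbb R^p\times D[0,\tau]$ between the conditional law of $\sqrt n(\hat\beta^*-\hat\beta,\hat\Lambda_0^*-\hat\Lambda_0)$ and the law of $\sqrt n(\hat\beta-\beta_0,\hat\Lambda_0-\Lambda_0)$ is $\tilde O(n^{-1/2})$.*

*(b) The box-calibrated band satisfies*
$$\mathrm P\{\mathcal B(\hat c)\text{ contains }\Lambda(\cdot|\cdot)\}=1-\alpha+\tilde O(n^{-1}).$$

Part (a) adds a rate to the theorem of Dobler et al. (2018) and is a by-product of the proof. Part (b) is the main result. It cannot follow from a bound like (a), as the next theorem shows.

Let $\mathbb G$ be the Gaussian limit of $\sqrt n(\Lambda-\hat\Lambda)$, and put
$$\Phi(c,w)=\mathrm P\big\{-c\psi(\sigma^2)\le\mathbb G\le c\psi(\sigma^2)-we^{x'\beta_0}/s_0(t)\ \text{ on }[t_1,t_2]\times\mathcal X\big\}.$$
Define $c_\alpha$ by $\Phi(c_\alpha,0)=1-\alpha$.

**Theorem 2.** *Under Condition 1, $\kappa=-\partial_w\Phi(c_\alpha,0+)$ exists and lies in $(0,\infty)$, and*
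$$\mathrm P\{\mathcal B(\hat c_0)\text{ contains }\Lambda(\cdot|\cdot)\}=1-\alpha-\kappa n^{-1/2}+o(n^{-1/2}).$$

### 3.4 Extensions and more on inference

The choice $\mathcal X=\{0\}$ gives bands for $\Lambda_0$. Applying $y\mapsto e^{-y}$ gives simultaneous bands for all survival curves with $x\in\mathcal X$, with the same coverage.

To cover a prescribed interval $[t^-,t^+]\subset(0,\tau)$, fix a sufficiently fine grid containing neither $\nu(t^-)$ nor $\nu(t^+)$. Choose $q_1$ by rounding $N(t^-)/n$ down to the grid, and $q_2$ by rounding $N(t^+)/n$ up. By Hoeffding's inequality, outside a negligible event these values are deterministic and $[T_{j_1},T_{j_2})\supset[t^-,t^+]$. Both theorems therefore apply to this slightly longer band.

## 4 Discussion and further research

The stronger conclusion has a price. Condition 1 is more restrictive than the conditions for consistency, and we treat only the score equation scheme with exponential multipliers. The weights use $\hat\sigma^2$ throughout, whereas Dobler et al. (2018) used the empirical bootstrap variance in the resampled statistic.

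We do not prove the rate $n^{-1}$ for a band that ends exactly at deterministic times. One-sided bands are not covered either, since the cancellation uses both boundaries. The powers of $\log n$ have not been optimized, and we make no claim about small samples.

## Appendix: Proofs

Put $\epsilon=n^{-1/2}$. The letter $L$ denotes a power of $\log n$ that may change between occurrences, and $\doteq$ means equality up to $\tilde O(\epsilon^2)$. After a smooth change of time we may assume $\Lambda_0(t)=t$. Define
$$a=1/s_0,\qquad g(t,x)=\int_0^t(e-x)\,du,\qquad b(t,x)=e^{-x'\beta_0}\psi\{\sigma^2(t,x)\},\qquad \bar T_j=\nu^{-1}(j/n).$$
Fix $t_2<t_3<t_4<\tau$ and put $j_3=\lceil n\nu(t_3)\rceil$. Fix also a smooth function $\chi$ that equals one near $[t_1,t_2]$ and vanishes near $0$ and $\tau$.

We use three facts without further comment.

- A martingale with jumps bounded by $Lr_n$ and predictable variation $\tilde O(r_n^2)$ is uniformly $\tilde O(r_n)$. This is Bernstein's inequality (van de Geer, 1995, Lemma 2.1). Predictable integrands and multipliers can be truncated before it is applied.
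- A negligible event has conditional probability at most $n^{-10}$ outside a negligible event.
- Negligible events can be ignored in expectations of variables with polynomially bounded second moments. Other $\tilde O(1)$ variables are truncated at their bound before we take expectations.

### A.1 A reflecting coupling

Attach a multiplier to every time point of individual $i$, and call the resulting vector $\mathbf G_i$. We pad it to a fixed length, so that it is independent of $O_i$. Write $O=(O_i)$ and $\mathbf G=(\mathbf G_i)$.

**Lemma 2.** *Let $v_i=v(O_i,\mathbf G_i)\in\mathbb R^d$ be centred, with $|v_i|\le L$ and $d\le n^C$. Put $V=\epsilon\sum_iv_i$.*

*(a) There is a copy $(O^\dagger,\mathbf G^\dagger)$ of $(O,\mathbf G)$ such that each of $\mathbf G$ and $\mathbf G^\dagger$ is independent of $(O,O^\dagger)$, and*
$$u'(V+V^\dagger)=\tilde O(\epsilon),\qquad V'AV-V^{\dagger\prime}AV^\dagger=\tilde O(\epsilon).$$

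*(b) There is a centred Gaussian vector $V^\circ$ with the covariance of $V$ and $u'(V-V^\circ)=\tilde O(\epsilon)$. It is independent of $O$ if $\mathbb E(v_i|O_i)=0$.*

*The bounds hold for each unit vector $u$ and each symmetric $A$ of operator norm at most one, with constants not depending on them.*

*Proof.* Rescale so that $|v_i|\le1$. Split $v_i$ into $\mathbb E(v_i|O_i)$ and the remainder. Take a finite partition of their range into cells of diameter $n^{-2}$. Replace the first part by its conditional mean given its cell, and the second by its conditional mean given its cell and $O_i$. This changes $V$ by $O(n^{-3/2})$, which is harmless. In (b), the lost covariance is restored by adding an independent Gaussian vector.

*Embedding.* A finitely supported random vector can be revealed by asking repeatedly whether it equals a given extreme point of its remaining support. Each answer moves the conditional mean to one of two points on a line through its current value. Realize this move by running Brownian motion along the line.

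In a first stage, embed the first parts in this way, and then draw each $O_i$ from its conditional law. In a second stage, with a new clock and new Brownian motions, embed the second parts given $O_i$, and then draw $\mathbf G_i$.

In each stage $dv_i(t)=u_i(t)\,dB_i(t)$, where $u_i$ is a unit vector until the stage ends for individual $i$, and zero afterwards. The pairs $(v_i(t),u_i(t))$ are i.i.d. Since $v_i(t)$ is bounded, the conditional expected remaining duration is bounded, so durations have exponential tails. Times beyond $\log^2n$ may thus be ignored.

*Coupling.* Let $M=\sum_iu_iu_i'$. After adding $d$ zero columns and $d$ dummy Brownian motions, the matrix $(u_1,\dots,u_n)$ can be written as $M^{1/2}P$ with $PP'=I_d$. Drive the copy by $dB^\dagger=-\Theta\,dB$, where $\Theta$ is orthogonal and $P^\dagger\Theta=P$. The coefficients change finitely often, so this is well defined.

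By Lévy's characterization, $B^\dagger$, like $B$, is a Brownian motion independent of everything preceding the stage. This gives the asserted laws and independence. With $\tilde B=\int P\,dB$ and $\mathcal V=\sum_iv_i(t)$,
$$d\mathcal V=M^{1/2}d\tilde B,\qquad d\mathcal V^\dagger=-(M^\dagger)^{1/2}d\tilde B.$$

*Square roots.* Fix $t$ and put $\bar M=\mathbb EM$. We claim that
$$\|M^{1/2}-\bar M^{1/2}\|=\tilde O(1).\tag{2}$$
For independent centred symmetric $d\times d$ matrices of norm at most $h$, whose expected squares have a sum of norm at most $h$, the sum has norm above $y$ with probability at most $2d\exp\{-y^2/(2h+2hy/3)\}$ (Tropp, 2012). Applying this with $h=1/\lambda$ gives
$$\|(\bar M+\lambda)^{-1/2}(M-\bar M)(\bar M+\lambda)^{-1/2}\|\le L\lambda^{-1/2}$$
outside a negligible event, for all dyadic, and hence all, $\lambda\in[1,n^2]$. Now use
$$M^{1/2}-\bar M^{1/2}=\frac1\pi\int_0^\infty\sqrt\lambda\,\{(\bar M+\lambda)^{-1}-(M+\lambda)^{-1}\}\,d\lambda .$$
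The braces have norm at most $1/\lambda$ for $\lambda\le4L^2$, at most $2L\lambda^{-3/2}$ for $4L^2\le\lambda\le n^2$, and at most $n/\lambda^2$ beyond. This proves (2).

All integrands below are polynomially bounded. By Fubini's theorem and Markov's inequality, bounds at fixed times therefore carry over to time integrals. Thus (2) yields (b), with $\epsilon\int\bar M^{1/2}d\tilde B$ summed over the stages. It also yields $u'R=\tilde O(1)$ for $R=\mathcal V+\mathcal V^\dagger$.

*Quadratic forms.* By Itô's formula, $\mathcal V'A\mathcal V-\mathcal V^{\dagger\prime}A\mathcal V^\dagger$ has differential
$$2\big[R'AM^{1/2}+\mathcal V^{\dagger\prime}A\{(M^\dagger)^{1/2}-M^{1/2}\}\big]d\tilde B+\operatorname{tr}\{A(M-M^\dagger)\}\,dt .$$
The bounded differences inequality shows that $|\mathcal V|$, $|\mathcal V^\dagger|$ and the trace are $\tilde O(\sqrt n)$. Expanding in the deterministic eigenbasis of $\bar M$ gives $|\bar M^{1/2}AR|^2=\tilde O(\operatorname{tr}\bar M)=\tilde O(n)$. With (2), the square bracket is therefore $\tilde O(\sqrt n)$. Integrating and dividing by $n$ proves (a). ∎

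For a statistic $\xi$, let $\xi^\dagger$ be the same function of the copy. If $\xi$ depends on parameters called $s$, $z$ or $\theta$, their signs are also reversed in $\xi^\dagger$. Suppose $\xi=\tilde O(1)$. We call it

- *odd* if $\xi^\dagger=-\xi+\tilde O(\epsilon)$;
- *even* if $\xi^\dagger=\xi+\tilde O(\epsilon)$;
- *regular* if $\xi(t)-\xi(u)=\tilde O(\epsilon+|t-u|^{1/2})$.

All three bounds are meant uniformly in the arguments.

A process $f_i(t)=f(t;O_i,\mathbf G_i)$ is *elementary* if it is affine in $\mathbf G_i$, with coefficients that are uniformly bounded and uniformly Lipschitz between the time points of $O_i$. Put $\xi_f=\epsilon\sum_i(f_i-\mathbb Ef_i)$. Examples are the martingales $m=\epsilon\sum_iM_i$ and $m^*(t)=\epsilon\sum_{T_j\le t}G_j$; for the latter, each multiplier is revealed at its event.

**Lemma 3.** *For any finite list of elementary processes, the copy can be chosen so that each $\xi_f$ is odd and regular, and $\int_0^t\xi_f(u-)\,dm$ and $\int_0^t\xi_f(u-)\,dm^*$ are even and regular.*

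*Proof.* Include $m$ and $m^*$ in the list. Truncate the multipliers at $\log^2n$ and recentre them, which has negligible effect.

Divide $[0,\tau]$ into $2^k\asymp n^2$ equal cells. When the individuals are exposed one by one, each puts a time point into an already occupied cell with probability $O(1/n)$. Hence only $\tilde O(1)$ pairs of time points share a cell. So $\xi_f$ varies by $\tilde O(\epsilon)$ within each cell, and the integrals differ from their left Riemann sums by $\tilde O(\epsilon)$. Regularity follows from Bernstein's inequality, since the time points have bounded densities.

Let $v_i$ list the centred initial values of the $f_i$ and their centred increments over all dyadic intervals. On each level, the sum of squares is bounded by the squared total variation, so $|v_i|\le L$. Apply Lemma 2(a). At a grid point, $\xi_f$ is a sum of at most $k+1$ coordinates of $V$, and hence odd.

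Apart from the even term $\xi_f(0)m(t)$, the Riemann sum equals
$$\sum_I\xi_f(I_{\rm left})\,m(I_{\rm right}\cap[0,t]).$$
Here $I$ runs over the dyadic intervals, and an interval as argument denotes an increment. The terms with $I\subset[0,t]$ form a quadratic form in $V$ of bounded operator norm. At most $k$ other terms are nonzero, and each is a product of two odd statistics. The same argument applies to $m^*$. ∎

We fix one copy for all of the finitely many elementary processes that occur below. In formulas, "odd" and "even" denote finite sums of products of the stated parity. The factors are regular processes of definite parity, smooth deterministic functions of $(t,x)$, and monomials in $s$ or $\theta$. Note that Lebesgue integration in $t$ preserves parity and regularity.

### A.2 Stochastic expansions

Let $\mathbf S_n(u,\beta)=n^{-1}(N(u-),S_0,\dots,S_3)$, and let $\mathbf S(u)$ be its mean at $\beta_0$. For a function $F$ that is smooth near the graph of $\mathbf S$, write $F_n(u)=F(u,\mathbf S_n(u,\beta_0))$ and $F_0(u)=F(u,\mathbf S(u))$. Then
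$$\frac1n\int_0^tF_n\,dN\doteq\int_0^tF_0\,d\nu+\epsilon\,\text{odd},\qquad \int_0^tF_n\,dm\doteq\int_0^tF_0\,dm+\epsilon\,\text{even}.\tag{3}$$
Indeed, Taylor's formula gives $F_n=F_0+\epsilon\xi_f(\cdot-)$ for an elementary $f$, plus a predictable remainder $\tilde O(\epsilon^2)$. Now use Lemma 3 and $dN/n=d\nu+\epsilon\,dm+(S_0/n-s_0)\,du$.

Put $\Delta_j^*=\Sigma^{-1}\{e(T_j)-X_{(j)}\}$, and define the odd statistics
$$Z=\epsilon\,\Sigma^{-1}\sum_i\int_0^\tau(X_i-e)\,dM_i,\qquad Z^*=\epsilon\sum_jG_j\Delta_j^*.$$
By (3), $\epsilon\Sigma^{-1}U(\beta_0)\doteq Z+\epsilon\,$even.

The log partial likelihood is concave and has third derivatives $O(n)$. Its Hessian at $\beta_0$ is $-n\{\Sigma+\tilde O(\epsilon)\}$. Hence $\hat\beta$ exists outside a negligible event, and $\hat Z=\sqrt n(\hat\beta-\beta_0)=\tilde O(1)$. Expanding the score to second order and using (3) gives
$$0\doteq\epsilon U(\beta_0)-(\Sigma+\epsilon\,\text{odd})\hat Z+\epsilon\,(\text{a deterministic quadratic form in }\hat Z).$$
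Thus $\hat Z\doteq Z+\epsilon\,$even. Next,
$$\sqrt n\{t-\hat\Lambda_0(t)\}=-\int_0^t\frac{n\,dm}{S_0(u,\beta_0)}+\sqrt n\int_0^t\{S_0^{-1}(u,\beta_0)-S_0^{-1}(u,\hat\beta)\}\,dN .$$
Expand the last term and $e^{\epsilon x'\hat Z}$ to second order in $\hat Z$. By (3),
$$W(t,x):=\sqrt n\,e^{-x'\beta_0}\{\Lambda(t|x)-\hat\Lambda(t|x)\}\doteq-\int_0^ta\,dm+g(t,x)'Z+\epsilon\,\text{even}.\tag{4}$$

In the bootstrap we also need the tilted weights $E_j^*(s)=E_j^*\{1+\epsilon s\dot\chi(T_j)\}$, $|s|\le1$. They replace $m^*$ by $m_s^*$, where
$$dm_s^*=(1+\epsilon s\dot\chi)\,dm^*+s\dot\chi\,dN/n.$$
Let $\hat F_n$ be $F_n$ evaluated at $\hat\beta$. Its expansion has an additional term linear in $\epsilon\hat Z$, and its remainder is fixed given the data. The argument for (3) therefore shows that the first formula in (3) holds for $\hat F_n$, and that
$$\int_0^t\hat F_n\,dm_s^*\doteq\int_0^tF_0\,(dm^*+s\dot\chi\,d\nu)+\epsilon\,\text{even}.\tag{5}$$
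Consequently, the first formula in (3) also holds for $\hat F_n$ with the weights $E_j^*(s)$.

Since $U(\hat\beta)=0$, the tilted bootstrap score at $\hat\beta$, multiplied by $\epsilon\Sigma^{-1}$, is
$$-Z^*-\epsilon s\Big\{\epsilon\sum_j\dot\chi(T_j)E_j^*\Delta_j^*\Big\}-\Sigma^{-1}\int_0^\tau\{\bar X(u,\hat\beta)-e\}\,dm_s^*\doteq-Z^*+\epsilon\,\text{even}.$$
Here the first expression in braces is odd: it is a normalized sum of elementary processes whose mean vanishes because $s_1=es_0$.

The weights are positive, so the preceding concavity argument and Taylor expansions apply again, now around $\hat\beta$. They give $\sqrt n(\hat\beta^*-\hat\beta)\doteq-Z^*+\epsilon\,$even. Since $a\,d\nu=du$, they also give
$$W_s^*(t,x):=\sqrt n\,e^{-x'\beta_0}\{\hat\Lambda^*(t|x)-\hat\Lambda(t|x)\}\doteq\int_0^ta\,dm^*+s\chi(t)+g(t,x)'Z^*+\epsilon\,\text{even}.\tag{6}$$

We now pass to the event index. For $j\le j_3$ put
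$$A_j=\epsilon\sum_{l\le j}a(\bar T_l)(E_l-1),\qquad A_j^*=\epsilon\sum_{l\le j}a(\bar T_l)(E_l^*-1).$$
By Lemma 1, these two random walks have *exactly* the same law. Since $A_j=-\int_0^{T_j}a(\bar T_{N(u-)+1})\,dm$, formulas (3) and (5) give
$$A_j\doteq-\int_0^{T_j}a\,dm+\epsilon\,\text{even}(T_j),\qquad A_j^*\doteq\int_0^{T_j}a\,dm^*+\epsilon\,\text{even}(T_j).\tag{7}$$
From $j=N(T_j)$ we get $T_j\doteq\bar T_j+\epsilon\,\text{odd}(T_j)$. Lemma 1 gives $T_{j+1}-T_j=\tilde O(1/n)$. Hence, for $j_1\le j\le j_2$,
$$\begin{aligned}W(T_j,x)&\doteq A_j+g(\bar T_j,x)'Z+\epsilon\,\text{even}(T_j,x),\\ W_s^*(T_j,x)&\doteq A_j^*+g(\bar T_j,x)'Z^*+s+\epsilon\,\text{even}(T_j,x,s).\end{aligned}\tag{8}$$
Finally, for $l\in\{j-1,j\}$, (3) and regularity give
$$\begin{aligned}e^{-x'\beta_0}\psi\{\hat\sigma^2(T_l,x)\}&\doteq b(\bar T_j,x)+\epsilon\,\text{odd}(T_j,x),\\ \sqrt n\,e^{-x'\beta_0}\{\hat\Lambda(T_j|x)-\hat\Lambda(T_{j-1}|x)\}&\doteq\epsilon\,a(\bar T_j).\end{aligned}\tag{9}$$

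### A.3 Smoothing

**Lemma 4.** *There is a symmetric $C^1$ function $K$, supported on $|s|\le1/\log n$, with $|K|+|\dot K|\le L$ and the following property. Let $\mathcal L_s$ be likelihood ratios with bounded second moments. Suppose that, uniformly in $s$, $\log\mathcal L_s\doteq\pi(s)$ for a cubic polynomial $\pi$ with $\pi(0)=0$, whose coefficients are $O(\log n)$ outside a negligible event. Then, uniformly over events $\mathcal A$,*
$$\mathrm P(\mathcal A)\doteq\int K(s)\,\mathbb E(1_{\mathcal A}\mathcal L_s)\,ds .$$

*Proof.* Let $D=\lceil\log n\rceil$, and let $p_k$ be the orthonormal polynomials for the weight $(1-s^2)^2$ on $[-1,1]$. Obtain $K$ by rescaling $(1-s^2)^2\sum_{k\le D}p_k(0)p_k(s)$ to the required support. Then $\int Kq=q(0)$ for all polynomials $q$ of degree at most $D$. By Markov's polynomial inequality, $p_k$ and $\dot p_k$ are bounded by powers of $D$.

Outside a negligible event, $e^{\pi}$ is bounded on the complex disc of radius $e^2/\log n$. By Cauchy's estimate, its Taylor polynomial of degree $D$ has error $O(n^{-2})$ on the support of $K$. Hence $\int K\mathcal L_s\,ds\doteq1$. The Cauchy–Schwarz inequality handles the exceptional event. ∎

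*Original sample.* Move every time point $u$ of every individual to $u+\epsilon s\chi(u)$. By Condition 1(b), an individual log likelihood ratio is uniformly smooth in $\epsilon s$. Its derivative at zero is centred, and the ratio has second moment $1+O(\epsilon^2)$. Taylor's formula and Hoeffding's inequality verify the assumptions of Lemma 4.

The move preserves the labels and the order of all time points. Call a function of these a *rank statistic*; examples are $\hat\Lambda(T_j|x)$, $\hat\sigma^2(T_j,x)$, $\hat c$ and $\hat c_0$. The move leaves them unchanged and adds $s\chi(T_j)$ to $W(T_j,x)$. Outside a negligible event, $\chi(T_j)=1$ for $j_1\le j\le j_2$.

*Bootstrap.* Given the data, replace $E_j^*$ by $E_j^*(s)$. With $y=\epsilon s\dot\chi(T_j)$, the individual likelihood ratio is $(1+y)^{-1}\exp\{E_j^*y/(1+y)\}$, with second moment $(1-y^2)^{-1}$. So Lemma 4 applies again.

We treat both settings together. In the bootstrap, $A_j$ and $Z$ stand for $A_j^*$ and $Z^*$. Let $c=c_\alpha+\tilde O(\epsilon)$ be deterministic, and consider one of the following events:

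- the event that $\mathcal B(\tilde c)$ contains $\Lambda$, for a rank statistic $\tilde c\doteq c+\epsilon\,$odd; here put $w=\epsilon$;
- the event $R^*\le c$; here put $w=\epsilon$;
- the event $R_0^*\le c$; here put $w=0$.

The band covers on $[T_j,T_{j+1})$ exactly when its lower limit is at most $\Lambda(T_j|x)$ and its upper limit is at least $\Lambda(T_{j+1}|x)$. Taking $\phi=\log$ adds $\epsilon^2c^2\psi(\sigma^2)^2/(2\Lambda)+\tilde O(\epsilon^3)$ to both limits. This can be absorbed into the even term of (8).

Let $\gamma\sim N(0,\log^2n\,I_p)$ be independent of everything else. Put $\gamma^\dagger=\gamma$ and $\tilde Z=Z+\epsilon\gamma$. Since $\gamma$ is even, (8) remains true with $\tilde Z$.

By (8), (9) and Lemma 4, the (conditional) probability of our event is, up to $\tilde O(\epsilon^2)$, the (conditional) expectation of $\int K(s)1_{\mathcal C_s}\,ds$. Here $\mathcal C_s$ is an event of the form
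$$\pm\{A_j+g(\bar T_j,x)'z+s\}\le cb(\bar T_j,x)-w^\pm a(\bar T_j)+\epsilon Q^\pm(T_j,x,s)+\tilde O(\epsilon^2),\tag{10}$$
with $z=\tilde Z$, $w^+=w$ and $w^-=0$. For each sign, (10) is required for all $x\in\mathcal X$ and all $j_1\le j\le j_2$ except one of the two end indices. Moreover,
$$Q^\pm=\text{odd}\mp\text{even},\tag{11}$$
with the same two terms for both signs. In the bootstrap, $Q^\pm$ can be taken independent of $(c,w)$.

### A.4 Stability of the extremes

Let $I$ be an interval with length bounded away from zero and infinity, and let $\epsilon\le\delta\le L\epsilon$. Obtain $I_0$ by shortening $I$ by $\delta$ at each end, and $I_1$ by lengthening it in the same way. Let $B$ be a Brownian motion and let $f^\pm$ be deterministic $L$-Lipschitz functions. Put
$$y^\pm=\pm B-f^\pm,\qquad \mathcal N^\pm=\{r\in I_1:y^\pm(r)\ge\max_{I_0}y^\pm-\delta\},\qquad \Gamma_k=\max_{I_k}y^++\max_{I_k}y^-.$$
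Let $\mathcal K$ be the union of the event $\{\Gamma_0\le3\delta,\ \Gamma_1\ge-3\delta\}$ and the event that, for some sign, $y^\pm\ge\max_Iy^\pm-\delta$ at an endpoint of $I$.

**Lemma 5.** *We have $\mathrm P(\mathcal K)=\tilde O(\epsilon)$. Moreover, there are finitely many deterministic intervals $J$ of length at least $\epsilon^2$, and numbers $p_J$, none depending on $f^\pm$, such that $\sum_Jp_J|J|^{1/2}=\tilde O(\epsilon)$ and the following holds. The set $\mathcal N^\pm$ lies in a random member $\mathbf J^\pm$ of this family, with $\mathrm P(\mathbf J^\pm=J)\le p_J$.*

*Proof.* Write $y$ for either process. Outside a negligible event,
$$|y(r)-y(\tilde r)|\le L(\epsilon+|r-\tilde r|^{1/2})\quad\text{for all }r,\tilde r.\tag{12}$$
On the exceptional event take $\mathbf J=I_1$.

*Anti-concentration.* Consider an interval $H$ of length $\ell$, one of its endpoints $r_0$, and a window of length $h\ge\epsilon$. Then
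$$\mathrm P\{\max_Hy-y(r_0)\text{ lies in the window}\}\le Lh/\sqrt\ell.\tag{13}$$
To see this, split off the piece of length $\ell_0=\min(\ell,\log^{-C}n)$ next to $r_0$. For large $C$, the Girsanov density of the drift on this piece is bounded outside a negligible event, and the driftless maximum has density at most $\ell_0^{-1/2}$. The maximum over the remaining piece contains an independent normal summand of variance $\ell_0$. A union bound gives (13).

*Near-maxima at an endpoint.* Put $\delta_1=L\sqrt\delta$ with $L$ large. Suppose that $y$ is within $\delta_1$ of $\max_{I_0}y$ at an endpoint $r_0$ of $I_0$. Let $\mathbf J$ be the smallest interval centred at $r_0$, of radius $\ell=2^l\delta$ with $l\ge0$, that contains $\mathcal N$.

By (13), the value $l=0$ has probability at most $L\delta_1$. For $l\ge1$, cut $I_0$ at distance $\min(\ell,|I_0|)/2$ from $r_0$. The maxima over both pieces must be within $\delta_1$ of $y(r_0)$. Independent increments and (13) bound this probability by $L\delta_1^2/\sqrt\ell$. Thus each of the $O(\log n)$ radii contributes $\tilde O(\epsilon)$ to $\sum p_J|J|^{1/2}$.

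*Interior near-maxima.* Otherwise $\mathcal N\subset I_0$, by (12). Bisect $I_0$ repeatedly until $\mathcal N$ no longer lies in one block, or until the block length is below $2\delta^2$. Suppose there are then $k$ blocks of length $\ell$, and block $i$ is the first one meeting $\mathcal N$. Let $\mathbf J$ be its parent block.

The maximum of $y$ to the left of block $i$ exceeds the value at the block's left end by at most $L\sqrt\ell$. By (13), this has probability at most $L/\sqrt i$. At the finest level, the same argument on the right gives an independent factor $L/\sqrt{k+1-i}$. At any other level, the maximum to the right of block $i$ is within $\delta$ of the maximum over block $i$. This has conditional probability at most $L\delta/\sqrt{(k-i)\ell}$.

In both cases the probability is at most $L\delta\{\ell\,i(k+1-i)\}^{-1/2}$. Summing over $i$ shows that each level contributes $\tilde O(\epsilon)$.

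*The event $\mathcal K$.* Its second part is covered by (13). Its first part has probability $\mathrm P(\Gamma_0\le3\delta)-\mathrm P(\Gamma_1<-3\delta)$. The $\Gamma_k$ depend only on increments of $B$, so Brownian scaling couples $\Gamma_1$ with a copy of $\Gamma_0$ within $\tilde O(\epsilon)$. It therefore suffices to show that $\mathrm P(|\Gamma_0|\le L\epsilon)=\tilde O(\epsilon)$.

Let $\eta=\log^{-C}n$ with $C$ large. If $f^++f^-\le\eta$ somewhere in $I_0$, then $\Gamma_0\le\eta$ forces $B$ to oscillate by at most $4\eta$ on a fixed interval of length $\eta/L$. This interval contains $\log^2n$ disjoint intervals of length $\eta^2$, so that event is negligible.

Otherwise, split $I_0$ into a sufficiently large polylogarithmic number of blocks. By (12), $y^+(r)+y^-(\tilde r)\le-\eta/2$ whenever $r$ and $\tilde r$ lie in equal or adjacent blocks. For any other pair of blocks, the maximum of this sum contains an independent normal summand from the gap, and so has density at most $L$. A union bound finishes the proof. ∎

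The next lemma controls the extremal covariate value.

**Lemma 6.** *Let $F$ be continuous on $\mathcal X$ and let $\ell>0$. Consider the points that maximize $F(x)+x'z+q(x)$ for some $\ell$-Lipschitz $q$. Their diameter is bounded by a continuous function $D(z)$ with $\int_{|z|\le L}D(z)\,dz=\tilde O(\ell)$, uniformly in $F$.*

*Proof.* Let $\varphi(z)=\max_x\{F(x)+x'z\}$, attained at $x_0$. The function $u\mapsto\varphi(z+u)-\varphi(z)-x_0'u$ is convex and nonnegative.

A perturbed maximizer $x$ satisfies $F(x)+x'z\ge\varphi(z)-\ell|x-x_0|$. Hence this function is at least $\ell|x-x_0|$ at $u=2\ell(x-x_0)/|x-x_0|$. That point lies in the convex hull of the vectors $\pm2p\ell\,\mathbf e_k$, where $\mathbf e_k$ are the coordinate vectors. So we may take
$$D(z)=\frac2\ell\sum_{k\le p}\{\varphi(z+2p\ell\,\mathbf e_k)+\varphi(z-2p\ell\,\mathbf e_k)-2\varphi(z)\}.$$
Along each line parallel to $\mathbf e_k$, the $k$th term in braces has integral at most $(2p\ell)^2\operatorname{diam}\mathcal X$. ∎

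We now apply both lemmas to (10). Define
$$\mu^\pm(z)=\min_{j_1\le j\le j_2,\ x\in\mathcal X}\big[cb(\bar T_j,x)-w^\pm a(\bar T_j)\mp\{A_j+g(\bar T_j,x)'z\}\big],$$
with measurably chosen minimizers $(j^\pm,x^\pm)$. Put
$$\Psi(z)=1\{\mu^++\mu^->0\}\int_{-\mu^-}^{\mu^+}K(s)\,ds,$$
$$\mathcal D_z[Q]=1\{\mu^++\mu^->0\}\sum_\pm K(\mu^\pm)\,Q^\pm(T_{j^\pm},x^\pm,\pm\mu^\pm).$$
As a function of $(\mu^+,\mu^-)$, $\Psi$ is symmetric and $L$-Lipschitz.

Komlós, Major and Tusnády (1976) couple the first $n$ partial sums of centred exponentials with Brownian motion so that the maximal error exceeds $C\log n+y$ with probability at most $Ce^{-y/C}$. Summation by parts then gives a Brownian motion $B$ with
$$A_j=B(r_j)+\tilde O(\epsilon),\qquad r_j=\int_0^{\bar T_j}a\,du,\qquad j\le j_3.\tag{14}$$
We construct $B$ from the first $j_3$ exponentials and independent randomness. In the bootstrap it is thus independent of $(O,O^\dagger)$.

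**Lemma 7.** *Let $c-c_\alpha$ and $w$ be $\tilde O(\epsilon)$, and let $|z|\le L$. There is a bounded function $\rho(z)\ge\epsilon$ of $B$ and $z$ with $\int_{|z|\le L}\mathbb E\rho(z)\,dz=\tilde O(\epsilon)$ such that, uniformly:*

*(a) $\int K(s)1_{\mathcal C_s}\,ds=\Psi(z)+\epsilon\mathcal D_z[Q]+\tilde O(\epsilon\rho(z))$, whether or not (11) holds.*

*(b) $\Psi$ and $\mathcal D[Q]$ change by $\tilde O(\rho(z))$ if $c$, $w$ or $z$ changes by $\tilde O(\epsilon)$.*

*(c) Computed from the copy at $-z+\tilde O(\epsilon)$, $\Psi$ equals $\Psi(z)+\tilde O(\rho(z))$. Under (11), $\mathcal D[Q]$ computed in the same way equals $-\mathcal D_z[Q]+\tilde O(\rho(z))$.*

*Proof.* Apply Lemma 5 with $I=[r_{j_1},r_{j_2}]$ and
$$f^\pm(r)=\min_x\{c_\alpha b(t,x)\mp g(t,x)'z\},\qquad r=\int_0^ta\,du .$$
Choose $\delta/\epsilon$ to be a sufficiently large power of $\log n$.

For each $J$, fix a time $t_J$ corresponding to a point of $J\cap I_1$. The part of $g(t_J,x)'z$ that depends on $x$ is $-t_Jx'z$, and $t_J$ is bounded away from zero. So Lemma 6 applies to the minimization defining $f^\pm$ at $t_J$. With $\ell=L(|J|+\epsilon)$, it gives a diameter bound $D_J^\pm(z)$, which we cap at $\operatorname{diam}\mathcal X$. Set
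$$\rho(z)=\epsilon+1_{\mathcal K}+\sum_\pm\big\{|\mathbf J^\pm|^{1/2}+D^\pm_{\mathbf J^\pm}(z)\big\}.$$
Since $p_J$ does not depend on $z$,
$$\int\mathbb ED^\pm_{\mathbf J^\pm}(z)\,dz\le L\sum_Jp_J(|J|+\epsilon)=\tilde O(\epsilon).$$
Together with Lemma 5, this proves the bound on $\rho$.

Consider the minimization defining $\mu^\pm$ and two kinds of variants. The first kind has parameters changed by $\tilde O(\epsilon)$, or has $\epsilon Q^\pm$ added. By (14), after minimizing over $x$, the objective at index $j$ is $-y^\pm(r_j)+\tilde O(\epsilon)$.

The second kind is the minimization with the opposite sign in the copy. Put $k(j)=N(T_j^\dagger)$. The spacing bound and the regularity of $\sqrt n(N/n-\nu)$ give
$$T_{k(j)}=T_j^\dagger+\tilde O(1/n),\qquad k(j)=j+\tilde O(\sqrt n),\qquad k(j+1)-k(j)=\tilde O(1).$$
By (7) and Lemma 3, $A_j^\dagger=-A_{k(j)}+\tilde O(\epsilon)$. So this objective is $-y^\pm(r_{k(j)})+\tilde O(\epsilon)$.

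In every case we minimize $-y^\pm+\tilde O(\epsilon)$ over a subset of $I_1$ that is $\tilde O(1/n)$-dense in $I_0$. This has three consequences.

1. All minimizers lie in $\mathcal N^\pm\subset\mathbf J^\pm$. Their event times differ by $\tilde O(|\mathbf J^\pm|)$, and by (12) the minima differ by $\tilde O(\rho)$.
2. Each minimizing $x$ solves a perturbation of the problem at $t_{\mathbf J^\pm}$ with Lipschitz constant $\tilde O(|\mathbf J^\pm|+\epsilon)$. These $x$ therefore differ by at most $\rho$.
3. Off $\mathcal K$, all variants of $\mu^++\mu^-$ have the same sign and exceed $\delta$ in modulus.

As $Q^\pm$ is regular in $t$, smooth in $x$ and polynomial in $s$, (b) follows. So does (c), because by (11) the copy of $Q^\pm$ at $-s$ equals $-Q^\mp+\tilde O(\epsilon)$ at $s$.

For (a), omitting an end index changes a minimum only on $\mathcal K$, and there by $\tilde O(\epsilon)$. Adding $\epsilon Q^\pm$ changes the minimum by an amount between the values of $\epsilon Q^\pm$ at the old and the new minimizer. Hence (10) reads
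$$\pm s\le\mu^\pm+\epsilon Q^\pm(T_{j^\pm},x^\pm,s)+\tilde O(\epsilon\rho).$$
The last two terms matter only when $s=\pm\mu^\pm+\tilde O(\epsilon)$, so $s$ may be replaced by $\pm\mu^\pm$ inside $Q^\pm$. Off $\mathcal K$, Taylor's formula now gives (a). On $\mathcal K$ we have $\rho\ge1$, and the Lipschitz property of $\Psi$ suffices. ∎

### A.5 Cancellation of the terms of order $n^{-1/2}$

Let $Z^\circ\sim N(0,\Sigma^{-1})$ be independent of the walk, and put $\Phi_n(c,w)=\mathbb E\Psi(Z^\circ)$. This number is the same for the original sample and the bootstrap.

**Lemma 8.** *The coverage event in A.3 has probability $\Phi_n(c,\epsilon)+\tilde O(\epsilon^2)$. The bootstrap events have conditional probability $\Phi_n(c,w)+\epsilon\zeta+\tilde O(\epsilon^2)$, where $\zeta$ is an odd function of the data that does not depend on $(c,w)$. The constants are uniform for $|c-c_\alpha|\le L\epsilon$.*

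*Proof. Step 1: the conditional density of $\tilde Z$.* For the original sample, let $\mathcal H$ be generated by $\mathcal F_{t_4}$ and the extra randomness in (14). For the bootstrap, let it be generated by $(O,O^\dagger)$, the multipliers of events up to $t_4$, and that extra randomness. Outside a negligible event, the walk and $B$ are determined by $\mathcal H$.

Given $\mathcal H$, the part of $Z$ arising after $t_4$ is $\epsilon$ times a sum of independent centred vectors. They are bounded, or are bounded multiples of $G_j$. By Condition 1(c) and Hoeffding's inequality, the conditional covariance of this part is bounded below outside a negligible event. Hence, for a small constant $\eta>0$, its characteristic function is bounded by $e^{-\eta|\theta|^2}$ on $|\theta|\le\eta\sqrt n$. For larger $\theta$, use the factor $\exp(-\epsilon^2|\theta|^2\log^2n/2)$ coming from $\gamma$.

Thus $\tilde Z$ has a bounded conditional density, to which frequencies $|\theta|>\log n$ contribute negligibly. It follows that $\mathbb E\rho(\tilde Z)=\tilde O(\epsilon)$; in the bootstrap this also holds given $(O,O^\dagger)$. Fourier inversion gives
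$$\mathbb E\Psi(\tilde Z)\doteq(2\pi)^{-p}\int_{|z|\le L}\int_{|\theta|\le\log n}\mathbb E\big\{\Psi(z)e^{\mathrm i\theta'(Z-z)}\big\}\,d\theta\,dz,\tag{15}$$
and likewise with $\mathbb E^*$. We have dropped the factor due to $\gamma$, which is $1+\tilde O(\epsilon^2)$ in this range. Put $\omega=\theta'\Sigma^{-1}\theta$.

*Step 2: decoupling in the original sample.* Let $\Delta_j=\Sigma^{-1}\{X_{(j)}-\bar X(T_j,\beta_0)\}$ if $T_j\le\tau$, and $\Delta_j=0$ otherwise. Put
$$\varphi_j=\mathbb E(e^{\mathrm i\epsilon\theta'\Delta_j}\mid\mathcal F_{T_j-}),\qquad \mathcal E=\prod_j e^{\mathrm i\epsilon\theta'\Delta_j}/\varphi_j .$$
Omit all factors from the first $j$ with $e^{-\omega/2}\prod_{l\le j}|\varphi_l|^{-1}>2$ onwards. Then $e^{-\omega/2}|\mathcal E|\le2$.

The decision to omit factor $j$, and the variables $E_1,\dots,E_j$, are $\mathcal F_{T_j-}$-measurable. Working backwards, we can alternately integrate out the $j$th factor given $\mathcal F_{T_j-}$ and $E_j$ given $\mathcal F_{T_{j-1}}$. Since $\Psi(z)$ is a function of the $E_j$ alone, Lemma 1 gives
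$$\mathbb E\{\Psi(z)\mathcal E\}=\mathbb E\Psi(z).$$

By Lemma 1, $\Delta_j$ is conditionally centred, and its second and third conditional moments are smooth functions of $\mathbf S_n(T_j,\beta_0)$. So (3) gives $\sum_j\log\varphi_j\doteq-\omega/2+\epsilon\,$odd. Here the odd term is a quadratic form in $\theta$ with odd coefficients plus a deterministic cubic form. In particular, factors are omitted only on a negligible event.

Also $\epsilon\sum_j\Delta_j\doteq Z+\epsilon\,$even. Therefore $e^{-\omega/2}\mathcal E\doteq e^{\mathrm i\theta'Z}(1+\epsilon\,\text{odd})$, and
$$\mathbb E\{\Psi(z)e^{\mathrm i\theta'Z}\}\doteq e^{-\omega/2}\,\mathbb E\Psi(z)+\epsilon\,\mathbb E\{\Psi(z)e^{\mathrm i\theta'Z}\,\text{odd}\}.\tag{16}$$

*Step 3: decoupling in the bootstrap.* We interpolate as in Stein's method, using $\mathbb E\{(E-1)f(E)\}=\mathbb E\{E\dot f(E)\}$ for standard exponential $E$ and Lipschitz $f$. Let
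$$H(u)=e^{-(1-u^2)\omega/2}\,\mathbb E^*\{\Psi(z)e^{\mathrm iu\theta'Z^*}\},\qquad 0\le u\le1.$$
Differentiating and applying the identity to each $E_j^*$ gives
$$\dot H(u)=\epsilon\,e^{-(1-u^2)\omega/2}\,\mathbb E^*\Big[e^{\mathrm iu\theta'Z^*}\big\{\mathrm i\,\mathcal D_z[\mp\theta'\xi]-u\,\Psi(z)\,\theta'\Omega\theta\big\}\Big],\tag{17}$$
where
$$\xi(t)=\epsilon\sum_{T_j\le t}a(\bar T_j)E_j^*\Delta_j^*,\qquad \Omega=\sqrt n\Big(\frac1n\sum_jE_j^*\Delta_j^{*\otimes2}-\Sigma^{-1}\Big).$$
The matrix $\Omega$ is odd by Lemma 3.

The process $\epsilon\sum_{T_j\le t}E_j^*\Delta_j^*$ is a martingale plus a drift with density $\tilde O(1)$. The difference $a(\bar T_j)-a(T_j)$ is predictable and $\tilde O(\epsilon)$. So, on $[0,t_3]$, we may replace $a(\bar T_j)$ by $a(T_j)$ in $\xi$ at a cost $\tilde O(\epsilon)$. Then $\xi$ is odd and regular by Lemma 3, and $\mp\theta'\xi$ satisfies (11).

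*Step 4: reflection.* Insert (16), or the integral of (17), into (15). The leading term is $\Phi_n(c,w)$, up to a negligible error. By Lemma 7(a), the probability in question is
$$\Phi_n(c,w)+\epsilon\,\mathbb E\,\Xi+\tilde O(\epsilon^2),$$
with $\mathbb E^*$ in the bootstrap. Here $\Xi=\tilde O(1)$ is the sum of $\mathcal D_{\tilde Z}[Q]$ and the integrated correction from (16) or (17). By Lemma 7(b), we may evaluate $\Xi$ at $(c,w)=(c_\alpha,0)$.

Pass to the copy and substitute $(z,\theta)\mapsto(-z,-\theta)$. The exponential factors are even, so Lemma 7(c) gives
$$\Xi+\Xi^\dagger=\tilde O\Big(\rho(\tilde Z)+\int_{|z|\le L}\rho(z)\,dz\Big).$$
For the original sample, $\Xi$ and $\Xi^\dagger$ have the same law, so $\mathbb E\,\Xi=\tilde O(\epsilon)$. For the bootstrap put $\zeta=\mathbb E^*\Xi$. The independence in Lemma 2(a) gives
$$\zeta+\zeta^\dagger=\mathbb E(\Xi+\Xi^\dagger\mid O,O^\dagger)=\tilde O(\epsilon).\qquad∎$$

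### A.6 Proofs of the theorems

*Proof of Theorem 1(a).* By A.2, the two normalized estimators are, up to $\tilde O(\epsilon)$, the same bounded linear image of $(Z,\int a\,dm)$ and of $(-Z^*,\int a\,dm^*)$. These two normalized sums have the same unconditional covariance, and the summands of the second are centred given the data.

Apply Lemma 2(b) to their dyadic increments, as in Lemma 3. Each is then uniformly within $\tilde O(\epsilon)$ of a copy of the common Gaussian limit, and for the bootstrap this copy is independent of the data. The Prohorov bound follows from the triangle inequality. ∎

*Proof of Theorems 1(b) and 2.* By (14) and the Lipschitz property of $\Psi$, replacing the walk by $B$ changes $\Phi_n$ by $\tilde O(\epsilon)$. Lemma 4, applied to the Cameron–Martin shift $s\chi$, then removes the smoothing. Hence, uniformly for bounded $(c,w)$,
$$\Phi_n(c,w)=\Phi(c,w)+\tilde O(\epsilon).\tag{18}$$
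Next apply Lemma 7(a) at $(c_\alpha,0)$, with $z=Z^\circ$, $Q^+=\lambda b-\tilde\lambda a$ and $Q^-=\lambda b$. This gives numbers $d_n$ and $\kappa_n$ such that, for $|\lambda|,|\tilde\lambda|\le L$,
$$\Phi_n(c_\alpha+\epsilon\lambda,\epsilon\tilde\lambda)\doteq\Phi_n(c_\alpha,0)+\epsilon(\lambda d_n-\tilde\lambda\kappa_n).\tag{19}$$

Gaussian measures are log-concave (Borell, 1974), so $\Phi$ is log-concave. The function $\Phi(\cdot,0)$ is positive on $(0,\infty)$ and increases from zero to one. Thus $c_\alpha$ is well defined, and the right derivative $d$ of $\Phi(\cdot,0)$ at $c_\alpha$ is finite and positive. Since $\Phi$ is positive near $(c_\alpha,0)$, the derivative $\kappa$ also exists and is finite.

Translating a symmetric convex set cannot increase its centred Gaussian measure (Anderson, 1955). For small $w>0$ this gives
$$\Phi(c_\alpha,w)\le\Phi\big(c_\alpha-\tfrac12w\min(a/b),\,0\big),$$
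and hence $\kappa>0$. Now take $\lambda$ or $\tilde\lambda$ in (19) to be a higher power of $\log n$ than the one in (18). Comparing the two formulas shows that $d_n\to d$ and $\kappa_n\to\kappa$.

Put
$$c_n=c_\alpha+\{1-\alpha-\Phi_n(c_\alpha,0)+\epsilon\kappa_n\}/d_n=c_\alpha+\tilde O(\epsilon).$$
By (19), $\Phi_n(c_n,\epsilon)\doteq1-\alpha$. Lemma 8 and a union bound give, simultaneously for all $c\in n^{-1}\mathbb Z$ with $|c-c_\alpha|\le L\epsilon$,
$$\mathrm P^*(R^*\le c)\doteq1-\alpha+d_n(c-c_n)+\epsilon\zeta .$$
The same holds for $R_0^*$ with $\epsilon\kappa_n$ added on the right. Distribution functions are monotone, so
$$\hat c\doteq c_n-\epsilon\zeta/d_n,\qquad \hat c_0\doteq c_n-\epsilon\kappa_n/d_n-\epsilon\zeta/d_n .$$
Both are rank statistics of the form required in A.3. By Lemma 8 and (19), the coverage of $\mathcal B(\hat c)$ is
$$\Phi_n(c_n,\epsilon)+\tilde O(\epsilon^2)=1-\alpha+\tilde O(n^{-1}),$$
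and the coverage of $\mathcal B(\hat c_0)$ is
$$\Phi_n(c_n-\epsilon\kappa_n/d_n,\epsilon)+\tilde O(\epsilon^2)=1-\alpha-\kappa_nn^{-1/2}+\tilde O(n^{-1}).$$
Since $\kappa_n\to\kappa$, both assertions follow. ∎
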